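# VISCOSITY SELECTION OF EQUILIBRIA AND FIXED POINTS BY UNBOUNDED MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\ne\emptyset$ be the set of common solutions of a monotone equilibrium problem and of a fixed point problem for a demicontractive, demi-closed mapping. Maingé and Moudafi proved that a viscosity iteration converges strongly to the point of $\Omega$ selected by a Lipschitz, strongly monotone operator. We add to this operator a maximal monotone term $A$, possibly multivalued and not everywhere defined, and treat it by one resolvent step. Under their conditions on the parameters, we prove strong convergence whenever the selection problem has approximate solutions of every accuracy, in a sense defined below. Neither the maximality of $A+N_\Omega$ nor an error bound is required. The hypothesis holds for the subdifferential of any proper lower semicontinuous convex function that is finite somewhere on $\Omega$. For linear $A$ and bounded $\Omega$ meeting $\operatorname{dom}A$, it is also necessary for convergence under all descriptions of $\Omega$ and all admissible steps. Finally, a linear $A$ gives convergence for all admissible data with $\Omega\cap\operatorname{dom}A\neq\emptyset$ if and only if it satisfies the weak sector condition.

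*Key words and phrases.* Equilibrium problem, demicontractive mapping, viscosity method, maximal monotone operator, constraint qualification, sectorial operator.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and closed unit ball $\mathbb B$. Given a nonempty closed convex set $C\subset\mathcal H$, we write $S_F$ for the solution set of the equilibrium problem

$$\text{find } u\in C \text{ such that } F(u,y)\ge0\quad\forall y\in C. \tag{1.1}$$

The bifunction $F:C\times C\to\mathbb R$ is subject to the standard assumptions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A mapping $T:\mathcal H\to\mathcal H$ is *$\beta$-demicontractive*, where $\beta\in[0,1)$, if
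$$|Tx-q|^2\le|x-q|^2+\beta|x-Tx|^2\quad\forall x\in\mathcal H,\ q\in Fix(T).$$
It is *demi-closed* if $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$ imply $Tz=z$. We put
$$\Omega:=Fix(T)\cap S_F,\qquad T_w:=(1-w)I+wT.$$
A point of $\Omega$ is singled out by an operator $\mathcal F:\mathcal H\to\mathcal H$ which is

- (LC) $L$-Lipschitz continuous;
- (SM) $\eta$-strongly monotone, with $\eta>0$.

Our starting point is the following result.

**Theorem 1.1** ([16], Theorem 3.5). *Let $F$ satisfy (A1)–(A4), let $T$ be $\beta$-demicontractive and demi-closed with $\Omega\neq\emptyset$, and let $\mathcal F$ satisfy (LC) and (SM). Suppose that $0<w\le\frac{1-\beta}2$ and that*

- (H2) $(\alpha_n)\subset[0,1)$ *and* $\alpha_n\to0$;
- (H3) $r_n\ge\delta>0$;
- (SP) $\sum_n\alpha_n=\infty$.

*Starting from $x_0\in\mathcal H$, let $u_n\in C$ solve*
$$F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C, \tag{1.2}$$
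*and set $x_{n+1}=T_w(u_n-\alpha_n\mathcal Fu_n)$. Then $(x_n)$ and $(u_n)$ converge strongly to the unique $x_*\in\Omega$ such that $\langle\mathcal Fx_*,y-x_*\rangle\ge0$ for all $y\in\Omega$.*

Results of this kind are now known for sequences of operators [1, 12] and for vanishing $r_n$ [21]. Condition (LC) has been relaxed to Lipschitz continuity on bounded sets [13] and, in Euclidean space, to continuity [9]. Real-valued nonsmooth convex criteria are treated in [8, 14]. These results leave out entropies, total variation and differential operators, whose domains need not contain any neighborhood of a point of $\Omega$. Such criteria are natural in the variational theory of viscosity selection [2].

We therefore take a maximal monotone operator $A:\mathcal H\to2^{\mathcal H}$ and consider the problem

$$\text{find } x_*\in\Omega \text{ such that } 0\in Ax_*+\mathcal Fx_*+N_\Omega(x_*), \tag{1.3}$$

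where $N_\Omega$ is the normal cone. With $J_\alpha:=(I+\alpha A)^{-1}$ and $J_0:=I$, we study the algorithm

$$\left[\begin{array}{l}
\bullet\ x_0\in\mathcal H;\\
\bullet\ u_n\in C\text{ solves (1.2)};\\
\bullet\ v_n:=J_{\alpha_n}(u_n-\alpha_n\mathcal Fu_n),\qquad x_{n+1}:=T_wv_n.
\end{array}\right. \tag{1.4}$$

For $A=0$ this is the algorithm of Theorem 1.1. We call the data of (1.4) *admissible* if $F$ and $T$ are as in Theorem 1.1, conditions (H2), (H3), (SP) hold, and

- (H1) $0<w<1-\beta$.

The wider range of $w$ is standard and is not claimed as new.

The closest earlier results with a general maximal monotone term are the penalty schemes of Attouch, Czarnecki and Peypouquet [4] and of Boţ and Csetnek [6], which continue the study of products of resolvents in [18]. Their strong convergence theorems for strongly monotone operators rest on two hypotheses. The sum of the operator and the normal cone must be maximal monotone. In addition, a series linking the parameters to the growth of the penalty must converge. Conditions of the second type remain in use in recent work [5].

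We use neither hypothesis. Then (1.3) may have no solution, and we need a weaker notion.

**Definition 1.2.** Let $\varepsilon\ge0$. A point $q\in\Omega$ is an *$\varepsilon$-solution* of (1.3) if:

- (S1) there is $K\ge0$ such that $\langle a,v-q\rangle\ge-K(1+|v-q|)$ whenever $a\in Av$;
- (S2) whenever $a_k\in Av_k$ and $v_k\rightharpoonup z\in\Omega$,
$$\liminf_{k\to\infty}\langle a_k+\mathcal Fq,v_k-q\rangle\ge-\varepsilon(1+|z-q|).$$

Our hypothesis is

- **(Q)** problem (1.3) has an $\varepsilon$-solution for every $\varepsilon>0$.

Condition (S2) is Minty's inequality, tested along sequences that approach $\Omega$ from outside as well as inside. It is in the spirit of the generalized sums of monotone operators in [3, 19].

We prove the following for admissible data.

1. Under (Q), algorithm (1.4) converges strongly, and its limit depends only on $A$, $\mathcal F$ and $\Omega$.
2. Condition (Q) holds if (1.3) is solvable. It also holds for subdifferentials and for operators with a coercive weak formulation, provided that $\Omega$ meets the domain of that formulation.
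3. If $A$ is linear and $\Omega$ is bounded and meets $\operatorname{dom}A$, then (Q) is necessary for convergence under all admissible data having this $\Omega$.
4. A linear $A$ gives convergence for all $\mathcal F$ and all admissible data with $\Omega\cap\operatorname{dom}A\ne\emptyset$ exactly when it satisfies the weak sector condition.

Here "linear" means single-valued and linear on a subspace $\operatorname{dom}A$, possibly unbounded. We do not claim that (Q) is necessary for nonlinear $A$ or unbounded $\Omega$. A nonlinear example in the plane shows that it cannot be replaced by $\Omega\cap\operatorname{dom}A\neq\emptyset$.

The device of examining only those indices at which the distance to a solution fails to decrease comes from [16]. The fourth statement was suggested by semigroup theory. Kato's product formula [15] needs no qualification for closed sectorial forms, and Matolcsi [17] characterized such forms by a product formula. Our proofs do not use those two results.

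## 2. Preliminaries

We first collect the facts about the equilibrium step.

**Lemma 2.1** ([10]; [16], Lemmas 2.1–2.3). *Under (A1)–(A4), the set $S_F$ is closed and convex, and (1.2) has exactly one solution $u_n$. Moreover:*

i) *for every $q\in S_F$,*
$$|u_n-q|^2\le|x_n-q|^2-|x_n-u_n|^2; \tag{2.1}$$

ii) *if (H3) holds, $u_{n_k}\rightharpoonup z$ and $x_{n_k}-u_{n_k}\to0$, then $z\in S_F$.*

**Remark 2.2** ([16], Remark 2.4). If $T$ is $\beta$-demicontractive, then $Fix(T)$ is closed and convex, and
$$|T_wx-q|^2\le|x-q|^2-w(1-\beta-w)|x-Tx|^2\quad\forall x\in\mathcal H,\ q\in Fix(T). \tag{2.2}$$

Three classical results will also be needed.

**Lemma 2.3.**

i) (See [20].) *Let $W$ be closed and convex with $\operatorname{dom}A\cap\operatorname{int}W\ne\emptyset$, and let $\mathcal F$ satisfy (LC) and (SM). Then $A+\mathcal F+N_W$ is maximal and strongly monotone, so it has a unique zero. We denote it by $s(W)$.*

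ii) ([7].) *Let $V$ be a reflexive Banach space, $\mathcal B:V\to V^*$ monotone and hemicontinuous, and $g$ proper, convex and lower semicontinuous on $V$. Suppose that, for some $y_0\in\operatorname{dom}g$,*
$$\frac{\langle\mathcal Bv,v-y_0\rangle+g(v)}{\|v\|}\to\infty\quad\text{as }\|v\|\to\infty .$$
*Then some $q\in\operatorname{dom}g$ satisfies $\langle\mathcal Bq,y-q\rangle+g(y)-g(q)\ge0$ for all $y\in V$.*

iii) ([11].) *Let $X,Y\subset\mathcal H$ be nonempty and convex, with $X$ weakly compact. Let $\psi:X\times Y\to\mathbb R$ be convex and weakly lower semicontinuous in its first variable and concave in its second. Then $\min_X\sup_Y\psi=\sup_Y\min_X\psi$.*

**Remark 2.4.** Let $q\in\Omega$, $p\in Aq$ and $\nu\in N_\Omega(q)$ satisfy $|p+\mathcal Fq+\nu|\le\varepsilon$. Then $q$ is an $\varepsilon$-solution. Indeed, monotonicity gives $\langle a,v-q\rangle\ge\langle p,v-q\rangle$ for $a\in Av$. This yields (S1), and it bounds the lower limit in (S2) from below by
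$$\langle p+\mathcal Fq,z-q\rangle\ge-\varepsilon|z-q|.$$
In particular, a solution of (1.3) is a $0$-solution.

The next lemma gives the basic inequality and the boundedness of the iterates. From now on, $A$ is maximal monotone and $\mathcal F$ satisfies (LC) and (SM). If $\alpha_n>0$, we let $a_n\in Av_n$ be the vector defined by
$$u_n-v_n=\alpha_n(a_n+\mathcal Fu_n).$$

**Lemma 2.5.** *Let the data be admissible and let $q\in\Omega$ satisfy (S1). Put*
$$\Gamma_n:=|x_n-q|^2,\qquad \Delta_n:=|x_n-u_n|^2+\tfrac12|u_n-v_n|^2+w(1-\beta-w)|v_n-Tv_n|^2,$$
$$h_n:=\eta|v_n-q|^2+2\langle a_n+\mathcal Fq,v_n-q\rangle\qquad(h_n:=0\text{ if }\alpha_n=0).$$
*Then, for all large $n$,*
$$\Gamma_{n+1}\le\Gamma_n-\Delta_n-\alpha_nh_n. \tag{2.3}$$
*There is $M\ge0$ with $h_n\ge-M$ for all $n$, and $(x_n)$, $(u_n)$, $(v_n)$ are bounded.*

*Proof.* Suppose that $0<\alpha_n\le\eta/(2L^2)$. We have
$$|v_n-q|^2=|u_n-q|^2-|u_n-v_n|^2-2\alpha_n\langle a_n+\mathcal Fu_n,v_n-q\rangle .$$
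By (SM) and (LC),
$$\langle\mathcal Fu_n-\mathcal Fq,v_n-q\rangle\ge\eta|v_n-q|^2-L|u_n-v_n||v_n-q|.$$
Also,
$$2\alpha_nL|u_n-v_n||v_n-q|\le\tfrac12|u_n-v_n|^2+\alpha_n\eta|v_n-q|^2 .$$
Together these give
$$|v_n-q|^2\le|u_n-q|^2-\tfrac12|u_n-v_n|^2-\alpha_nh_n.$$
This inequality is trivial when $\alpha_n=0$. Combining it with (2.1) and (2.2), we obtain (2.3).

If $\alpha_n>0$, then (S1) gives $h_n\ge\eta t^2-2(K+|\mathcal Fq|)(1+t)$ with $t=|v_n-q|$. Hence there are $M,R\ge0$ such that $h_n\ge-M$ always, and $h_n\ge0$ when $|v_n-q|\ge R$. Since $|x_{n+1}-q|\le|v_n-q|$, it follows that $\Gamma_{n+1}\le\max\{\Gamma_n,R^2\}$ for large $n$. So $(x_n)$ is bounded, and so is $(u_n)$ by (2.1). Finally, (2.3) gives $|u_n-v_n|^2\le2(\Gamma_n+M\alpha_n)$. □

## 3. Main convergence results

Four lemmas prepare the main theorem. The first shows that every $\varepsilon$-solution approximately attracts the iterates. Let
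$$d(\varepsilon):=\frac{\varepsilon+\sqrt{\varepsilon^2+2\eta\varepsilon}}{\eta}$$
be the nonnegative root of $\eta t^2-2\varepsilon(1+t)$. This polynomial is increasing on $[d(\varepsilon),\infty)$.

**Lemma 3.1.** *If the data are admissible and $q$ is an $\varepsilon$-solution, then*
$$\limsup_{n\to\infty}|x_n-q|\le d(\varepsilon).$$

*Proof.* Fix $c>d(\varepsilon)$ and put $2\kappa:=\eta c^2-2\varepsilon(1+c)>0$. We claim that
$$\Gamma_{n+1}\le\max\{c^2,\ \Gamma_n-\kappa\alpha_n\}\quad\text{for all large }n. \tag{3.1}$$

Suppose that (3.1) fails along a subsequence. By (2.3), its late terms satisfy $\Delta_n+\alpha_nh_n<\kappa\alpha_n$. Hence they satisfy
$$\alpha_n>0,\qquad h_n<\kappa,\qquad \Delta_n<(\kappa+M)\alpha_n\to0.$$
Passing to a further subsequence, we may assume that $v_n\rightharpoonup z$ and $|v_n-q|\to t$. Then $|z-q|\le t$. Also $t\ge c$, because $|v_n-q|^2\ge\Gamma_{n+1}>c^2$.

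Since $\Delta_n\to0$, we have $u_n\rightharpoonup z$, $x_n-u_n\to0$ and $v_n-Tv_n\to0$ along the subsequence. Lemma 2.1 and demi-closedness give $z\in\Omega$. Now (S2) yields
$$\liminf h_n\ge\eta t^2-2\varepsilon(1+t)\ge2\kappa,$$
which contradicts $h_n<\kappa$. This proves (3.1).

By (3.1) and (SP), $\Gamma_n$ cannot stay above $c^2$ for all large $n$. Once it is at most $c^2$ at a large index, (3.1) keeps it there. Let $c\downarrow d(\varepsilon)$. □

The second lemma provides $0$-solutions without a constraint qualification. We say that $A$ is *of variational type* if there are

- a reflexive Banach space $(V,\|\cdot\|)$, continuously and injectively embedded in $\mathcal H$,
- a monotone hemicontinuous map $\mathcal A:V\to V^*$,
- a proper, convex, lower semicontinuous function $\varphi$ on $V$,

with the following properties:

- (V1) for every $K>0$ there is $K'$ such that $\langle\mathcal Av,v\rangle\ge K\|v\|-K'(1+|v|)$ on $V$;
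- (V2) if $a\in Av$, then $v\in\operatorname{dom}\varphi$ and
$$\langle\mathcal Av,y-v\rangle+\varphi(y)-\varphi(v)\ge\langle a,y-v\rangle\quad\forall y\in V.$$

Every subdifferential $\partial\varphi$ of a proper lower semicontinuous convex function on $\mathcal H$ is of this type, with $V=\mathcal H$ and $\mathcal A=0$.

**Lemma 3.2.** *Let $A$ be of variational type, and let $\Omega$ be closed and convex with $\Omega\cap\operatorname{dom}\varphi\ne\emptyset$. Then there is a unique $q\in\Omega\cap\operatorname{dom}\varphi$ such that*
$$\langle\mathcal Aq,y-q\rangle+\langle\mathcal Fq,y-q\rangle+\varphi(y)-\varphi(q)\ge0\quad\forall y\in\Omega\cap V. \tag{3.2}$$
*This point is a $0$-solution.*

*Proof.* For fixed $y\in V$, monotonicity gives
$$2\langle\mathcal Av,v-y\rangle\ge\langle\mathcal Av,v\rangle+\langle\mathcal A(2y),v-2y\rangle.$$
Moreover, $\varphi$ has a continuous affine minorant. By (V1), for every $K>0$ there is therefore $K''$, depending on $y$ and $K$, with
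$$\langle\mathcal Av,v-y\rangle+\varphi(v)\ge K\|v\|-K''(1+|v|)\quad\forall v\in V. \tag{3.3}$$

We apply Lemma 2.3 ii) to $\mathcal B=\mathcal A+\mathcal F$, taking for $g$ the sum of $\varphi$ and the indicator function of $\Omega\cap V$. Coercivity follows from (3.3), because (SM) absorbs the term $K''|v|$. This gives a solution $q$ of (3.2), which is unique by (SM).

By (V2) and (3.3), there is $K_1$ such that, whenever $a\in Av$,
$$\langle a,v-q\rangle\ge\langle\mathcal Av,v-q\rangle+\varphi(v)-\varphi(q)\ge\|v\|-K_1(1+|v|). \tag{3.4}$$
Thus (S1) holds.

Suppose that (S2) fails with $\varepsilon=0$. Then there are $c>0$ and $a_k\in Av_k$ with $v_k\rightharpoonup z\in\Omega$ and $\langle a_k+\mathcal Fq,v_k-q\rangle\le-c$. By (3.4), $(v_k)$ is bounded in $V$. Hence $z\in V$ and $v_k\rightharpoonup z$ in $V$. The first inequality in (3.4) and the monotonicity of $\mathcal A$ give
$$-c\ge\langle\mathcal Aq,v_k-q\rangle+\langle\mathcal Fq,v_k-q\rangle+\varphi(v_k)-\varphi(q).$$
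Taking the lower limit contradicts (3.2) with $y=z$. □

The third lemma is the source of all our divergence results. It shows that the iteration can be made to follow the solutions on any decreasing sequence of constraint sets.

**Lemma 3.3.** *Let $W_1\supset W_2\supset\cdots$ be closed convex sets with nonempty intersection, and suppose that $0\in(A+\mathcal F+N_{W_k})s_k$ for each $k$. Take $F\equiv0$, $C=\mathcal H$ and $w=\frac12$. Then there are*

- *a firmly nonexpansive $T$ with $Fix(T)=\bigcap_kW_k$,*
- *a nonincreasing positive sequence $(\alpha_n)$ satisfying (H2) and (SP),*
- *indices $n_1<n_2<\cdots$,*

*such that $x_{n_k}-s_k\to0$ for every starting point of (1.4).*

*Proof.* Here $u_n=x_n$. Recall that nonexpansive mappings are $0$-demicontractive and demi-closed.

Let $0<\alpha\le\bar\alpha:=\min\{\frac12,\eta/L^2\}$. The map $S_\alpha:=J_\alpha(I-\alpha\mathcal F)$ has Lipschitz constant at most
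$$(1-2\alpha\eta+\alpha^2L^2)^{1/2}\le1-\alpha\eta/2.$$
For nonexpansive $U$, let $p(U,\alpha)$ be the unique fixed point of the contraction $U_wS_\alpha$.

Given $\gamma_j\to0$ in $(0,\bar\alpha]$, we can run (1.4) with $T=U$ and $x_0=0$ in stages. In stage $j$ we keep $\alpha_n=\gamma_j$ for at least $1/\gamma_j$ steps, and until the iterate is within $1/j$ of $p(U,\gamma_j)$. The resulting sequence $(\alpha_n)$ satisfies (H2) and (SP). By Remark 2.4 and Lemma 3.1, we conclude that
$$0\in(A+\mathcal F+N_{Fix(U)})s\quad\Longrightarrow\quad p(U,\alpha)\to s\ \text{ as }\alpha\downarrow0. \tag{3.5}$$

Fix $q_0\in\bigcap_kW_k$ and let $P_k$ be the projection onto $W_k$. We choose weights $\omega_k>0$ and steps $\gamma_k$ recursively, starting with $\omega_1=\frac12$ and $\gamma_0=\bar\alpha$. Given $\omega_1,\dots,\omega_k$, put
$$U^k:=I-\sum_{j\le k}\omega_j(I-P_j).$$
This is a convex combination of projections and $I$, hence firmly nonexpansive. Its fixed point set is $W_k$, because
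$$\langle x-U^kx,x-q_0\rangle\ge\sum_{j\le k}\omega_j|x-P_jx|^2 .$$
By (3.5), we can choose $0<\gamma_k\le\gamma_{k-1}/2$ so that $p_k:=p(U^k,\gamma_k)$ satisfies $|p_k-s_k|\le1/k$. We then choose $0<\omega_{k+1}\le\omega_k/2$ with
$$2\omega_{k+1}|S_{\gamma_k}p_k-q_0|\le\frac{\gamma_k\eta}{2k}.$$

Define $T:=I-\sum_{j\ge1}\omega_j(I-P_j)$. For the same reasons as above, $T$ is firmly nonexpansive and $Fix(T)=\bigcap_kW_k$. Moreover, $|Ty-U^ky|\le2\omega_{k+1}|y-q_0|$ for all $y$. The contraction estimate therefore gives
$$|p(T,\gamma_k)-p_k|\le\frac2{\gamma_k\eta}\,|TS_{\gamma_k}p_k-U^kS_{\gamma_k}p_k|\le\frac1k.$$
Run the staged iteration with $T$ and $(\gamma_k)$. At the end $n_k$ of stage $k$ we have $|x_{n_k}-s_k|\le3/k$. Since $\prod_n(1-\alpha_n\eta/2)=0$, the difference between this orbit and any other orbit tends to zero. □

The last lemma links (Q) to stability under outer approximation. A *collar of width $\rho$* is a closed convex set $W$ such that
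$$\Omega+\sigma\mathbb B\subset W\subset\Omega+\rho\mathbb B\quad\text{for some }\sigma>0.$$
If $\Omega$ meets $\operatorname{dom}A$, then $s(W)$ is defined for every collar by Lemma 2.3 i).

**Lemma 3.4.** *Let $A$ be linear, and let $\Omega$ be a bounded closed convex set containing a point $q_0\in\operatorname{dom}A$. Suppose that $s(W)$ converges strongly to a point $x_*$ as the width of the collar $W$ tends to $0$. Then (Q) holds.*

*Proof.* Clearly $x_*\in\Omega$. Let $R$ be the diameter of $\Omega+\mathbb B$, and put
$$b:=\mathcal Fx_*,\qquad Gv:=Av+b+v-x_*,\qquad \psi(q,v):=\langle Gv,q-v\rangle,$$
$$Y_\rho:=\operatorname{dom}A\cap(\Omega+\rho\mathbb B).$$
The map $G$ is affine and $1$-strongly monotone. Hence, for $t\in[0,1]$,
$$\psi(q,tv+(1-t)v')\ge t\psi(q,v)+(1-t)\psi(q,v')+t(1-t)|v-v'|^2. \tag{3.6}$$
For a collar $W$ and $s=s(W)$, we have $|Gs-As-\mathcal Fs|\le(1+L)|s-x_*|$. Therefore
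$$\psi(y,s)\ge-(1+L)|s-x_*||y-s|\quad\forall y\in W. \tag{3.7}$$

*Step 1. If $\rho_k\downarrow0$, $v_k\in Y_{\rho_k}$ and $\psi(\cdot,v_k)\ge0$ on $\Omega$, then $v_k\to x_*$.*

The set
$$W_k:=\operatorname{conv}(\Omega\cup\{v_k\})+\frac{\rho_k}{1+|Gv_k|}\,\mathbb B$$
is weakly compact and convex, and it is a collar of width $2\rho_k$. So $s_k:=s(W_k)\to x_*$. The affine function $\psi(\cdot,v_k)$ is nonnegative on $\Omega$ and vanishes at $v_k$, so it is at least $-\rho_k$ on $W_k$. Strong monotonicity and (3.7) now give
$$|s_k-v_k|^2\le-\psi(s_k,v_k)-\psi(v_k,s_k)\le\rho_k+(1+L)|s_k-x_*||s_k-v_k|.$$
Thus $s_k-v_k\to0$.

*Step 2. For each $\varepsilon\in(0,1)$ there are $\rho\in(0,1]$ and $q\in\Omega$ with $\psi(q,\cdot)\le\varepsilon$ on $Y_\rho$.*

Otherwise Lemma 2.3 iii) provides $v_k\in Y_{1/k}$ with $\psi(\cdot,v_k)>\varepsilon$ on $\Omega$. Since $\Omega$ is bounded, we can fix $\tau\in(0,1)$ such that $(1-\tau)\varepsilon+\tau\psi(\cdot,q_0)\ge0$ on $\Omega$. By (3.6), Step 1 applies both to $v_k$ and to $(1-\tau)v_k+\tau q_0$. Both sequences tend to $x_*$, so $x_*=q_0$. But then
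$$\varepsilon<\psi(q_0,v_k)\le\langle Gq_0,q_0-v_k\rangle\to0,$$
a contradiction.

*Step 3. The point $q$ is close to $x_*$.*

Apply (3.6) with $v\in Y_\rho$, $t=\sqrt\varepsilon$ and $v'=s(\Omega+\sigma\mathbb B)$, and let $\sigma\downarrow0$. Step 2 and (3.7) give
$$\psi(q,v)+(1-t)|v-x_*|^2\le t.$$
Expanding $\psi$, we obtain
$$\langle Av+b,q-v\rangle+\langle v-x_*,q-x_*\rangle\le\varepsilon_1:=\sqrt\varepsilon\,(1+R^2)\quad\forall v\in Y_\rho. \tag{3.8}$$
Use Lemma 2.3 i) on $\Omega+\rho\mathbb B$, with $\mathcal F$ replaced by $x\mapsto b+x-q$. It yields $m\in Y_\rho$ with $\langle Am+b,q-m\rangle\ge|q-m|^2$. Taking $v=m$ in (3.8), we find
$$\tfrac34|q-x_*|^2\le|q-m|^2+\langle m-q,q-x_*\rangle+|q-x_*|^2\le\varepsilon_1.$$

*Step 4. The point $q$ is an approximate solution.*

The function $\chi(v):=\langle Av+\mathcal Fq,q-v\rangle$ is concave on $\operatorname{dom}A$. By Step 3 and (LC),
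$$\chi(v)\le\varepsilon_2:=\varepsilon_1+2(1+L)R\sqrt{\varepsilon_1}\quad\forall v\in Y_\rho.$$
For arbitrary $v\in\operatorname{dom}A$, put $\lambda:=\rho/(\rho+|v-q_0|)$. Then $q_0+\lambda(v-q_0)\in Y_\rho$, so concavity gives $\lambda\chi(v)\le\varepsilon_2+|\chi(q_0)|$. This proves (S1).

Now suppose that $v_k\rightharpoonup z\in\Omega$ and $\chi(v_k)\ge c$ along a subsequence. By Mazur's lemma, some convex combination of its terms lies in $Y_\rho$. Concavity gives $c\le\varepsilon_2$. So (S2) holds with $\varepsilon_2$, which tends to $0$ with $\varepsilon$. □

We can now state the main theorem.

**Theorem 3.5.** *Let $A$ be maximal monotone and let $\mathcal F$ satisfy (LC) and (SM).*

(a) *Suppose that the data are admissible and that (Q) holds. Then the sequences $(x_n)$, $(u_n)$, $(v_n)$ generated by (1.4) converge strongly to a point $x_*\in\Omega$ that depends only on $A$, $\mathcal F$ and $\Omega$. Every $\varepsilon$-solution lies within $d(\varepsilon)$ of $x_*$, and*
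$$\langle a+\mathcal Fx_*,y-x_*\rangle\ge0\quad\forall y\in\Omega,\ a\in Ay. \tag{3.9}$$

(b) *For admissible data, (Q) holds in each of the following cases.*

- *The closure of the range of $A+\mathcal F+N_\Omega$ contains $0$. If (1.3) has a solution, that solution is $x_*$.*
- *The operator $A$ is of variational type and $\Omega\cap\operatorname{dom}\varphi\ne\emptyset$. Then $x_*$ is the solution of (3.2).*

(c) *Conversely, let $A$ be linear, and let $\Omega$ be a bounded closed convex set meeting $\operatorname{dom}A$ for which (Q) fails. Then there are admissible data with $F\equiv0$, $C=\mathcal H$, $w=\frac12$ and a firmly nonexpansive $T$ with $Fix(T)=\Omega$, such that $(x_n)$ does not converge strongly for any $x_0$.*

*Proof.* (a) Lemma 3.1 gives $\limsup_{n,m}|x_n-x_m|\le2d(\varepsilon)$ for every $\varepsilon>0$. So $(x_n)$ has a strong limit $x_*$, and $|x_*-q|\le d(\varepsilon)$ for every $\varepsilon$-solution $q$. Thus $x_*$ is the limit of the $\varepsilon$-solutions as $\varepsilon\downarrow0$. It belongs to $\Omega$ and is determined by $A$, $\mathcal F$ and $\Omega$.

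Fix one such $q$. Then $(\Gamma_n)$ converges, and (2.3) gives
$$\Delta_n\le\Gamma_n-\Gamma_{n+1}+M\alpha_n\to0.$$
Hence $u_n\to x_*$ and $v_n\to x_*$. To obtain (3.9), apply (S2) to a constant sequence and let $\varepsilon\downarrow0$.

(b) This follows from (a), Remark 2.4 and Lemma 3.2.

(c) By Lemma 3.4, $s(W)$ has no strong limit as the width tends to $0$. By completeness, there is $c>0$ such that, for every $\rho>0$, two collars of width $\rho$ have solutions at distance at least $2c$.

Start with $W_1=\Omega+\mathbb B$. Given $W_k\supset\Omega+\sigma_k\mathbb B$, choose a collar $W_{k+1}$ of width $\min\{\sigma_k,1/k\}$ such that
$$|s(W_{k+1})-s(W_k)|\ge c.$$
These sets decrease and have intersection $\Omega$. Lemma 3.3 gives data for which $(x_n)$ is not a Cauchy sequence. □

The case $A=0$ of (a) and (b) contains Theorem 1.1. We next determine which linear operators may be added to $\mathcal F$ regardless of the constraints.

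**Theorem 3.6.** *Let $A$ be linear and maximal monotone, and put $\|x\|^2:=\langle Ax,x\rangle+|x|^2$ on $\operatorname{dom}A$. The following are equivalent.*

i) *(Weak sector condition.) There is $\kappa$ such that $|\langle Ax,y\rangle|\le\kappa\|x\|\|y\|$ for all $x,y\in\operatorname{dom}A$.*

ii) *For every $\mathcal F$ satisfying (LC) and (SM), and all admissible data with $\Omega\cap\operatorname{dom}A\neq\emptyset$, the sequence $(x_n)$ converges strongly.*

*If i) fails, one can take $\mathcal Fx=x-f$ with $f\in\mathcal H$, $F\equiv0$, and a firmly nonexpansive $T$ with $T0=0$, so that for suitable admissible steps every orbit has two distinct strong cluster points.*

*Proof.* The norm $\|\cdot\|$ comes from the symmetric part of $\Lambda:=A+I$, and $|x|\le\|x\|$.

Assume i). Let $V$ be the Hilbert space completion of $(\operatorname{dom}A,\|\cdot\|)$, and let $j:V\to\mathcal H$ extend the inclusion. The form $\langle Ax,y\rangle$ extends to a bounded linear monotone map $\mathcal A:V\to V^*$ with
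$$\langle\mathcal Ay,y\rangle=\|y\|^2-|jy|^2,\qquad \langle\mathcal Ax,y\rangle=\langle Ax,jy\rangle\qquad(x\in\operatorname{dom}A,\ y\in V).$$
If $jy=0$, the second identity and density give $\langle\mathcal Ay,y\rangle=0$, so $y=0$. Hence $j$ is injective. The second identity gives (V2) with $\varphi=0$. Condition (V1) follows from
$$\|y\|^2-|y|^2\ge(\|y\|-|y|)^2\ge K(\|y\|-|y|)-K^2/4 .$$
Theorem 3.5 now yields ii).

Assume that i) fails. By homogeneity, for each $\sigma>0$,
$$\sup\{\langle\Lambda x,y\rangle:\ x,y\in\operatorname{dom}A,\ \|x\|\le\sigma,\ \|y\|\le\sigma\}=\infty. \tag{3.10}$$
Fix $z_0\in\operatorname{dom}A$ with $\|z_0\|=1$, and put $f:=2\Lambda z_0$ and $\mathcal Fx:=x-f$. The function $s\mapsto\langle f,s\rangle-\|s\|^2$ is $\|\cdot\|$-continuous, and it is positive at $z_0$ and at $z_0/2$. Choose $0<\varepsilon<|z_0|$ such that
$$\langle\Lambda s-f,-s\rangle>0\quad\text{whenever }\|s-z_0\|\le\varepsilon\ \text{ or }\ \|s-z_0/2\|\le\varepsilon. \tag{3.11}$$

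Let $W_0:=\mathcal H$, and let $t_k:=1$ for odd $k$ and $t_k:=\frac12$ for even $k$. Suppose that we have a closed convex set $W_{k-1}$ and a point $z_{k-1}\in\operatorname{dom}A$ with
$$0,\ z_{k-1}\in\operatorname{int}W_{k-1},\qquad\|z_{k-1}-z_0\|\le\varepsilon(1-2^{1-k}).$$
Choose $0<\sigma\le\varepsilon2^{-k}$ so small that $z_{k-1}+\sigma\mathbb B$ and $t_kz_{k-1}+\sigma\mathbb B$ lie in $\operatorname{int}W_{k-1}$. For $x,y$ as in (3.10), put
$$s_k:=t_kz_{k-1}+x,\qquad z_k:=z_{k-1}+y .$$
Then
$$\langle\Lambda s_k-f,z_k-s_k\rangle=\langle t_k\Lambda z_{k-1}-f,z_k-s_k\rangle+(1-t_k)\langle\Lambda x,z_{k-1}\rangle-\|x\|^2+\langle\Lambda x,y\rangle .$$
The first three terms on the right are bounded independently of $x$ and $y$. For the second term, this follows from
$$|\langle\Lambda x,z_{k-1}\rangle|\le2\|x\|\|z_{k-1}\|+|\Lambda z_{k-1}||x|.$$
By (3.10), we can therefore fix $x$ and $y$ so that the whole expression is positive. Set
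$$W_k:=\{p\in W_{k-1}:\ \langle\Lambda s_k-f,p-s_k\rangle\ge0\}.$$
Then $z_k\in\operatorname{int}W_k$ and $\|z_k-z_0\|\le\varepsilon(1-2^{-k})$. Since $\|s_k-t_kz_0\|\le\varepsilon$, (3.11) gives $0\in\operatorname{int}W_k$. The induction continues.

By construction, $s_k\in W_k$ and $0\in(A+\mathcal F+N_{W_k})s_k$. The sequence $(z_k)$ converges in $\mathcal H$ to a point $z$ with $|z-z_0|\le\varepsilon$, so $z\ne0$. Also $s_k-t_kz\to0$. Lemma 3.3 gives admissible data with $0\in\Omega$ for which both $z$ and $z/2$ are strong cluster points of every orbit. □

Thus every unbounded skew-adjoint $A$ destroys even weak convergence for some constraint set meeting its domain. For nonlinear operators, this can already happen in the plane.

**Example 3.7.** Let $\mathcal H=\mathbb R^2$ and $\mathcal F=I$. For $k\ge1$, let $\xi_k=1$ if $k$ is odd and $\xi_k=2$ if $k$ is even. Put
$$s_k:=(\xi_k,3^{-k}),\quad a_k:=(-\xi_k,-3^k),\qquad s_0:=(0,0),\quad a_0:=(-3,0).$$
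For $l>k\ge1$ we have $\langle a_k-a_0,s_k-s_0\rangle=1$ and
$$\langle a_k-a_l,s_k-s_l\rangle=-(\xi_k-\xi_l)^2+\frac{(3^{l-k}-1)^2}{3^{l-k}}\ge\frac13 .$$
Let $A$ be a maximal monotone operator whose graph contains all the pairs $(s_k,a_k)$. With $W_k:=[-3,3]\times[-3^{-k},3^{-k}]$, we have
$$-(a_k+s_k)=(0,3^k-3^{-k})\in N_{W_k}(s_k).$$
By Lemma 3.3, there are admissible data with $\Omega=[-3,3]\times\{0\}$ for which $(1,0)$ and $(2,0)$ are both cluster points. Yet $0\in\Omega\cap\operatorname{dom}A$.

Two special cases illustrate the positive results.

**Convex criteria.** Let $\varphi$ be proper, convex and lower semicontinuous on $\mathcal H$, and let $g$ be strongly convex with Lipschitz gradient. With $A=\partial\varphi$ and $\mathcal F=\nabla g$, algorithm (1.4) becomes
$$x_{n+1}=T_w\operatorname{prox}_{\alpha_n\varphi}\big(u_n-\alpha_n\nabla g(u_n)\big).$$
For admissible data, it converges strongly to the minimizer of $\varphi+g$ on $\Omega$ as soon as $\varphi$ is finite at one point of $\Omega$. The subdifferential of $\varphi$ may even be empty throughout $\Omega$. Every proper, lower semicontinuous, strongly convex function has the form $\varphi+g$ with $g=\frac\eta2|\cdot|^2$.

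**Differential operators.** Let $\mathcal H=L^2(0,1)$ and $Av=-v''+cv'$ on $H^2\cap H^1_0$, where $c\in\mathbb R$. Integration by parts gives the weak sector condition, with $V=H_0^1$. So (1.4) converges strongly to the weak solution (3.2) for all admissible data with $\Omega\cap H^1_0\neq\emptyset$.

For instance, take $\mathcal Fv=v-1$ and $\Omega=\{v:\ v=0\text{ a.e. on }(0,\frac12)\}$. On $(\frac12,1)$, the limit solves $-x''+cx'+x=1$ with zero boundary values. Its right derivative at $\frac12$ is not zero. Otherwise $x''(\frac12+)=-1$, and $x$ would have a negative interior minimum, at which $x''=x-1<0$, which is impossible.

Hence $x_*\notin\operatorname{dom}A$. Problem (1.3) has no solution and $A+N_\Omega$ is not maximal, but the algorithm converges strongly.
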